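# Interpolation-based Q-learning of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Q-learning along a single trajectory of a discounted Markov decision process whose optimal action-value function is an $s$-Hölder function of $d$ known features. Nothing is assumed about the dynamics, and the learner must explore for itself. Non-expansive interpolation keeps Q-learning stable, but it is at most second-order accurate. We remove this limit by letting a non-expansion learn only the error of a polynomial interpolant whose basis points are chosen on-line. Let $H$ be the effective horizon. For $s\ge2$, the resulting algorithm takes $\tilde O(H^{d/2+3}\varepsilon^{-2-d/s})$ actions that are $\varepsilon$-suboptimal, for all $\varepsilon$ at once. Its regret is $\tilde O(T^{(s+d)/(2s+d)})$, the optimal rate for bandits. We also prove that every algorithm takes $\Omega(H^{d/2-2}\varepsilon^{-2-d/s})$ such actions on some instance. Thus the second-order limit disappears from the rate, but survives as an unavoidable factor $H^{d/2}$.

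## 1. Introduction

A function approximator used inside Q-learning has two jobs. It must represent the optimal action-value function $Q^*$ accurately, and it must not amplify the errors that the value backups feed into it. Szepesvári and Smart (2004) secured the second property by using interpolators that are non-expansions in the sup-norm. Their almost sure convergence results assume a fixed sampling policy and finitely many changes to the basis points, and their error bound is of first order in the spacing of these points.

No non-expansive interpolator can raise this order above two (Proposition 3.1). Higher-order interpolators amplify errors, which can destroy the contraction supplied by the discount factor $\gamma$. Known results that exploit higher smoothness during exploration avoid the difficulty by assuming that the transition law or the Bellman operator is smooth. We ask whether smoothness of $Q^*$ alone can be used in full by a learner that chooses its own actions and basis points.

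Our algorithm works with estimates of the form $I+F_\theta$. Here $I$ is a polynomial that interpolates values learned earlier, and $F$ is a non-expansion. After taking action $A_t$ in state $X_t$ and receiving the reward $R_t$, the algorithm changes one component of $\theta$ by the rule

$$\theta_i\leftarrow\theta_i+\alpha\big(R_t+\gamma q_{t+1}-I(X_t,A_t)-F_\theta(X_t,A_t)+\text{bonus}\big),\tag{1}$$

where $q_{t+1}$ is an upper bound on the value of the next state. Lower bounds are learned in the same way. Since $I$ stays fixed while $\theta$ is learned, the backups pass through a non-expansion. Its only task is to halve the error that it inherits, and the improved values then define a finer interpolant.

The main results are as follows, with $H=1/(1-\gamma)$. Suppose that $Q^*$ has Hölder norm at most $L$, of order $s\ge2$, as a function of $d$ features. Then, for small $\varepsilon$ and up to logarithms, the minimax number of $\varepsilon$-suboptimal actions is

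$$H^{d/2\pm O(1)}\,(L/\varepsilon)^{d/s}\,\varepsilon^{-2},$$

where the $O(1)$ is an absolute constant (Theorems 4.2 and 4.3). The last two factors are the cost of the corresponding bandit problem. The first is the number of basis functions that a second-order method needs for relative accuracy $1-\gamma$, and no algorithm of any kind avoids it. The upper bound requires no simulator, resets, mixing or coverage. We then extend the optimal rate in $\varepsilon$ to every $s>0$, and obtain regret $\tilde O(\sqrt T)$ when $Q^*$ is analytic.

## 2. Definitions

An MDP consists of a measurable state space $\mathcal X$, a finite action set $\mathcal A$, a kernel giving the joint law of the reward and the next state, and a discount factor $0<\gamma<1$. The main bounds do not depend on $|\mathcal A|$. Rewards lie in $[0,1-\gamma]$, so $Q^*$ and $V^*=\max_aQ^*(\cdot,a)$ take values in $[0,1]$.

Write $\mathcal Z=\mathcal X\times\mathcal A$ and $Z_t=(X_t,A_t)$, and let $\mathcal F_t$ be the history up to and including $A_t$. The upper bounds use only one property of the MDP: given $\mathcal F_t$, the variable

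$$\xi_t=R_t+\gamma V^*(X_{t+1})-Q^*(Z_t)\tag{2}$$

has mean zero and lies in an interval of length one.

The *gap* of step $t$ is $\Delta_t=V^*(X_t)-Q^*(Z_t)$. The action $A_t$ is *$\varepsilon$-suboptimal* if $\Delta_t\ge\varepsilon$, and the *regret* is $\mathrm{Reg}(T)=\sum_{t<T}\Delta_t$. Gaps measure lost value: the learner's expected return from time $t$ falls short of $V^*(X_t)$ by the expectation of $\sum_{j\ge0}\gamma^j\Delta_{t+j}$.

For $s>0$ put $k=\lceil s\rceil-1$. The ball $C^s(L)$ consists of the functions on $[0,1]^d$ whose partial derivatives of order at most $k$ are bounded by $L$, and whose partial derivatives of order $k$ are Hölder continuous with exponent $s-k$ and constant $L$. We use $\|\cdot\|$ for the sup-norm and $|\cdot|$ for the Euclidean norm. The letters $C,C_0,C_1,c$ denote positive constants that depend only on $d$ and $s$. Throughout,

$$H=\frac1{1-\gamma},\qquad\eta=\frac1{16H},\qquad w_\ell=2^{-\ell}\quad(\ell=0,1,\dots).$$

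## 3. Non-expansions and Interpolation Schemes

A map $F$ from parameter vectors to bounded functions is a non-expansion if $\|F_\theta-F_{\theta'}\|\le\|\theta-\theta'\|$. We first record the obstacle. For positive linear operators, saturation at order two is classical (Korovkin, 1960).

**Proposition 3.1.** *Let $\mathcal P$ evaluate functions at $n$ points of $[0,1]^d$, and let $F$ be any non-expansion. Some polynomial $p$ of degree at most two, with values in $[0,1]$, satisfies $\|F\mathcal Pp-p\|\ge cn^{-2/d}$.*

*Proof.* Some $y\in[0,1]^d$ is at distance $r\ge cn^{-1/d}$ from the set of $n$ points. Let $p(x)=1-|x-y|^2/d$. Then $\|p-0\|=1$, whereas $\|F\mathcal Pp-F\mathcal P0\|\le\|\mathcal Pp\|\le1-r^2/d$. Hence the error on $p$ or on $0$ is at least $r^2/(2d)$. □

We use non-expansions of max-plus type. Let $b_1,\dots,b_n:\Omega\to[0,\infty]$ be functions, called *penalties*, at least one of which is finite at each point of $\Omega$. Set

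$$F_\theta(z)=\max_i\big(\theta_i-b_i(z)\big).$$

**Definition 3.2.** *The penalties* support *a function $g:\Omega\to\mathbb R$ with tolerance $\tau$ if for every $z\in\Omega$ there is an $i$ with $b_i(z)<\infty$ and $g(z)+b_i(z)\le\inf_\Omega(g+b_i)+\tau$.*

In this case,

$$\theta_i\ge\inf_\Omega(g+b_i)+\tau\ \text{ for all } i\quad\Longrightarrow\quad F_\theta\ge g.\tag{3}$$

Here and below we ignore penalties that are infinite everywhere. Any average of values of $g+b_i$ is at least the infimum in (3), wherever the samples fall. This is why the sampling distribution will play no role.

**Proposition 3.3.** *Let $g:(0,1)^d\to\mathbb R$ have a gradient that is bounded by $\Gamma$ and is $\Gamma$-Lipschitz. Let $a_1,\dots,a_n$ be an $r$-net of $[-\frac12,\frac32]^d$. Then the penalties $b_i(u)=\Gamma|u-a_i|^2$ support $g$ with tolerance $2\Gamma r^2$.*

*Proof.* Given $u$, choose $a_i$ within distance $r$ of $a=u+\nabla g(u)/(2\Gamma)$. The gradient of $\Psi=g+b_i$ at $u$ is $2\Gamma(a-a_i)$, and $\Psi$ is $\Gamma$-strongly convex. Thus, for every $u'$,

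$$\Psi(u')-\Psi(u)\ge-2\Gamma r|u'-u|+\tfrac\Gamma2|u'-u|^2\ge-2\Gamma r^2.\qquad\square$$

A *table* consists of a level $\ell\ge0$, a domain $\Omega\subset\mathcal Z$, a function $I:\Omega\to\mathbb R$ and a list of penalties on $\Omega$. Tables are created while the learner runs and are never altered.

**Definition 3.4.** *Let $G_\ell,c_\ell\ge1$ be non-decreasing sequences. An* interpolation scheme *is a measurable procedure that answers each request $(\ell,z,q)$, where $z\in\mathcal Z$ and $q\in\mathbb R$, with a table of level $\ell$ whose domain contains $z$. The table may be old or new. We require the following.*

*(i) The tables of level $\ell$ never have more than $G_\ell$ penalties in total, and the finite values of these penalties are at most $c_\ell w_\ell$.*

*(ii) As long as every request $(\ell,z,q)$ has satisfied $|q-Q^*(z)|\le w_\ell$, every table is* sound*. A table of level $\ell$ is sound if $|Q^*-I|\le c_\ell w_\ell$ on its domain and its penalties support both $Q^*-I$ and $I-Q^*$ with tolerance $\eta w_\ell$.*

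The definition allows $I$ to amplify the errors of the supplied values by the factor $c_\ell$, which need not be close to one.

## 4. Main Results

We first describe the algorithm for a general interpolation scheme. Fix $0<\delta<1$ and put

$$\Lambda_\ell=3\ln\frac{6c_\ell G_\ell}{\eta w_\ell\delta},\qquad\alpha_\ell=\frac{\eta^2w_\ell^2}{\Lambda_\ell},\qquad K_\ell=\frac{10c_\ell G_\ell\Lambda_\ell}{\eta^3w_\ell^2}.$$

Each table carries parameter vectors $\theta^+$ and $\theta^-$ for even steps, and a second such pair for odd steps. In a table of level $\ell$, all components start at $3c_\ell w_\ell$. Step $t$ reads and writes only the vectors with the parity of $t$. It consists of four operations.

1. **Bounds.** Let $Q_t^+(z)$ be the minimum of $1$ and the numbers $I(z)+F_{\theta^+}(z)$, taken over the existing tables whose domains contain $z$. Let $Q_t^-(z)$ be the maximum of $0$ and the corresponding numbers $I(z)-F_{\theta^-}(z)$.

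2. **Action.** Choose $A_t$ to maximize $Q_t^+(X_t,\cdot)$. Put $q_t^\pm=Q_t^\pm(Z_t)$ and $\rho_t=q_t^+-q_t^-$. If $\rho_t\le0$, skip operations 3 and 4 of this step.

3. **Request.** The *level* of the step is the $\ell$ with $w_\ell/2<\rho_t\le w_\ell$. Obtain a table through the request $(\ell,Z_t,q_t^+)$.

4. **Update.** This is carried out immediately after operation 2 of step $t+1$. For each sign $\sigma$, let $i$ attain the maximum defining $F_{\theta^\sigma}(Z_t)$ in the table obtained, and set

$$\theta_i^\sigma\leftarrow\theta_i^\sigma+\alpha_\ell\Big(\sigma\big[R_t+\gamma q_{t+1}^\sigma-I(Z_t)\big]-F_{\theta^\sigma}(Z_t)+2\eta w_\ell\Big).\tag{4}$$

Ties are broken by a fixed rule. The two parities ensure that the vectors used by step $t$ do not change between its operations 1 and 4.

**Theorem 4.1.** *For any MDP and any interpolation scheme, the following hold with probability at least $1-\delta$. For all $t$ we have $Q_t^-\le Q^*\le Q_t^+$ and $\Delta_t\le\rho_t$. For all $\ell$,*

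$$\sum_{t:\ \rho_t>w_\ell/2}\rho_t\le K_\ell w_\ell/2.\tag{5}$$

*In particular, at most $K_\ell$ steps have $\Delta_t>w_\ell/2$, and $\mathrm{Reg}(T)\le(T+K_\ell)w_\ell/2$ for all $T$ and $\ell$.*

*Proof.* **The noise.** For the analysis, attach a number $\nu$ to each parameter $\theta_i^\sigma$. It starts at zero, and is replaced by $(1-\alpha_\ell)\nu+\alpha_\ell\sigma\xi_t$ whenever step $t$ updates that parameter. Let $\mathcal E$ be the event that, for every $\ell$, each parameter of level $\ell$ has $\nu\ge-\eta w_\ell$ after its $j$th update, for all $j\le K_\ell+1$.

Number the at most $4G_\ell$ parameters of level $\ell$ in order of creation. Fix one of these numbers and fix $j$. Let $a_t=\sigma\alpha_\ell(1-\alpha_\ell)^{j-j'}$ if step $t$ makes the $j'$th update of this parameter for some $j'\le j$, and let $a_t=0$ otherwise. Then $a_t$ is $\mathcal F_t$-measurable, $\sum_ta_t^2\le\alpha_\ell$, and $\nu=\sum_ta_t\xi_t$ after the $j$th update. By (2) and the maximal Hoeffding–Azuma inequality, a partial sum falls below $-\eta w_\ell$ with probability at most $\exp(-2\eta^2w_\ell^2/\alpha_\ell)=e^{-2\Lambda_\ell}$. Level $\ell$ therefore contributes at most

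$$8G_\ell K_\ell e^{-2\Lambda_\ell}\le\frac{80c_\ell G_\ell^2}{\eta^3w_\ell^2}\,e^{-\Lambda_\ell}\le\frac{\delta w_\ell}2$$

to the probability that $\mathcal E$ fails. Summing over $\ell$ gives $P(\mathcal E)\ge1-\delta$.

**Safety.** For a table of level $\ell$, write $\bar\theta_i^\sigma=\inf_\Omega\big(\sigma(Q^*-I)+b_i\big)$. Call the algorithm's configuration *safe* if all tables are sound and all parameters satisfy $\theta_i^\sigma\ge\bar\theta_i^\sigma+\eta w_\ell$. If it is safe at operation 1 of step $t$, then (3) gives $Q_t^-\le Q^*\le Q_t^+$. Since $A_t$ is greedy,

$$q_t^-\le Q^*(Z_t)\le V^*(X_t)\le q_t^+.\tag{6}$$

Hence $\Delta_t\le\rho_t$, and the request of step $t$ meets the condition in Definition 3.4(ii).

**Counting.** Suppose that exactly the updates of steps $0,\dots,T-1$ have been made and that the configuration is safe. Fix $\ell$, and let $S=\{t<T:\rho_t>w_\ell/2\}$. These are the steps before $T$ whose level is at most $\ell$.

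Consider $t\in S$, of level $j$. Just before its update, its table satisfies $F_{\theta^+}(Z_t)+F_{\theta^-}(Z_t)\ge\rho_t$. For an old table this follows from the definition of $Q_t^\pm$. For a new table the left side is at least $4c_jw_j$. Now add the two instances of (4). The terms $R_t$ and $I(Z_t)$ cancel, so the sum of the parameters of level $j$ decreases by at least

$$\alpha_j(\rho_t-\gamma\rho_{t+1}-4\eta w_j)\ge\alpha_j\big((1-8\eta)\rho_t-\gamma\rho_{t+1}\big).$$

There are at most $4G_j$ such parameters. Each starts at $3c_jw_j$ and, by safety, is now at least $-c_jw_j$. With $B_\ell=c_\ell G_\ell\Lambda_\ell/(\eta^2w_\ell)\ge1$, we obtain

$$\sum_{t\in S}\big((1-8\eta)\rho_t-\gamma\rho_{t+1}\big)\le\sum_{j\le\ell}\frac{16c_jG_jw_j}{\alpha_j}\le32B_\ell.$$

Also, since $\rho_T\le1$,

$$\sum_{t\in S}\rho_{t+1}\le\frac{w_\ell}2|S|+\sum_{t=1}^T\Big(\rho_t-\frac{w_\ell}2\Big)_+\le\sum_{t\in S}\rho_t+1.$$

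Because $1-8\eta-\gamma=8\eta$, these two inequalities give

$$8\eta\sum_{t\in S}\rho_t\le1+32B_\ell\le40B_\ell.\tag{7}$$

Thus $\sum_{t\in S}\rho_t\le K_\ell w_\ell/2$ and $|S|\le K_\ell$.

**Induction.** We show that on $\mathcal E$, after every operation, the configuration is safe and every parameter satisfies

$$\theta_i^\sigma\ge\bar\theta_i^\sigma+2\eta w_\ell+\nu.\tag{8}$$

Initially there are no tables. A new table is sound by (6), and its parameters satisfy (8) because $\bar\theta_i^\sigma\le2c_\ell w_\ell$ and $\nu=0$.

Next consider the update of step $T$, of level $\ell$. It replaces $\theta_i^\sigma$ by $(1-\alpha_\ell)\theta_i^\sigma+\alpha_\ell Y$, where

$$\begin{aligned}Y&=\sigma\big[R_T+\gamma q_{T+1}^\sigma-I(Z_T)\big]+b_i(Z_T)+2\eta w_\ell\\&\ge\sigma(Q^*-I)(Z_T)+b_i(Z_T)+2\eta w_\ell+\sigma\xi_T\\&\ge\bar\theta_i^\sigma+2\eta w_\ell+\sigma\xi_T.\end{aligned}$$

The first inequality is (6) at time $T+1$, which holds because those bounds were computed before this update. So (8) is preserved. The counting argument, applied just before the update, shows that the parameter has now been updated at most $K_\ell+1$ times. Hence $\nu\ge-\eta w_\ell$ on $\mathcal E$, and (8) implies safety.

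This completes the induction. Letting $T\to\infty$ in (7) proves (5). □

It remains to build a scheme with few penalties. We make the following assumptions.

**Assumption A1.** The MDP is as in Section 2. The learner observes one trajectory and knows $\gamma$.

**Assumption A2.** $Q^*=f\circ\psi$, where $\psi:\mathcal Z\to[0,1]^d$ is measurable, $f\in C^s(L)$ and $L\ge1$. The learner knows $\psi$, $s$ and $L$.

For example, $\psi$ may be the identity on a subset of $[0,1]^d$. If instead $\mathcal X=[0,1]^d$ and each $Q^*(\cdot,a)$ lies in $C^s(L)$, one can run a separate scheme for each action, which multiplies $G_\ell$ by $|\mathcal A|$.

**Theorem 4.2.** *Let A1 and A2 hold with $s\ge2$. There is an interpolation scheme for which, with probability at least $1-\delta$, the following hold for all $0<\varepsilon\le1$ and all $T$. The total number of $\varepsilon$-suboptimal actions is at most*

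$$C\,H^{d/2+3}\Big(\frac L\varepsilon\Big)^{d/s}\frac1{\varepsilon^2}\,\ln^2\frac{2LH}{\varepsilon\delta},$$

*and*

$$\mathrm{Reg}(T)\le C\big(H^{d/2+3}L^{d/s}\big)^{\frac s{2s+d}}\;T^{\frac{s+d}{2s+d}}\,\ln^2\frac{2LHT}\delta.$$

The difficulty is that the learner cannot place its basis points at will. The visited points may cluster or lie near a curve, and the interpolation error may then be small on them while having very large derivatives. We handle this by a change of coordinates, using the algebraic lemma of Yomdin (1987) and Gromov (1987) in the uniform form proved by Pila and Wilkie (2006, Section 5).

*Algebraic lemma.* Let $(\Sigma_W)$ be a semialgebraic family of subsets of a fixed bounded box, each of dimension at most $d$. There is a number $J$, depending only on the family, such that each nonempty $\Sigma_W$ is covered by the images of $J$ maps $(0,1)^d\to\Sigma_W$ of class $C^2$ whose first and second partial derivatives are bounded by $1$. The maps can be chosen to depend semialgebraically on $W$.

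*Proof of Theorem 4.2.* Fix a level and write $w=w_\ell$.

**Local polynomials.** Partition $[0,1]^d$ into cubes of side $h=1/\lceil(C_0L/w)^{1/s}\rceil$. Each cube is treated separately, in local coordinates $y\in[0,1]^d$. On a cube write $f=p+\zeta$, where $p$ is the Taylor polynomial of degree $k$ at $y=0$. The coefficients of $p$ are at most $L$ in absolute value. The derivatives of $\zeta$ up to order $k$ are at most $CLh^s$, and so are the Hölder constants of those of order $k$. Since $s\ge2$, we can choose $C_0$ so that

$$|\zeta|\le w,\qquad|\nabla\zeta|\le w,\qquad\nabla\zeta\text{ is }w\text{-Lipschitz}.\tag{9}$$

Let $\phi(y)\in[0,1]^m$ list the $m=\binom{k+d}d$ monomials of degree at most $k$, and write $p=\langle\beta,\phi\rangle$.

**Basis points.** The cube keeps a basis $v_1,\dots,v_m$ of $\mathbb R^m$ and numbers $q_1,\dots,q_m$. Initially $v_i$ is $w/(4L)$ times the $i$th unit vector, and $q_i=0$. Define polynomials $\lambda_i$ and $I$ by

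$$\phi(y)=\sum_i\lambda_i(y)v_i,\qquad I(y)=\sum_i\lambda_i(y)q_i.$$

Suppose that a request $(\ell,z,q)$ arrives and that $\psi(z)$ lies in this cube, with local coordinates $y$. If $\max_i|\lambda_i(y)|\le2$, return the cube's latest table. This cannot happen at the first request, because the constant monomial then has coordinate $4L/w$.

Otherwise choose $i$ with $|\lambda_i(y)|>2$, replace $(v_i,q_i)$ by $(\phi(y),q)$, and create a new table. Its function is the new interpolant $I$. Its domain consists of the pairs mapped into the cube at which the new $\lambda_1,\dots,\lambda_m$ all lie in $[-2,2]$. The domain contains $z$, because the new $\lambda(y)$ is a unit vector.

Each exchange more than doubles $|\det(v_1,\dots,v_m)|$. This determinant starts at $(w/4L)^m$ and is at most $m^{m/2}$ by Hadamard's inequality. A cube therefore creates at most $m\log_2(4\sqrt mL/w)$ tables.

If all requests are accurate in the sense of Definition 3.4(ii), then each $e_i=\langle\beta,v_i\rangle-q_i$ satisfies $|e_i|\le2w$. This is clear for the initial vectors and follows from (9) for the others. Consequently

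$$Q^*-I=\zeta(y)+\sum_ie_i\lambda_i(y),\qquad|e_i|\le2w,\tag{10}$$

and $|Q^*-I|\le(4m+1)w$ on the table's domain.

**Penalties.** Let $W$ be the inverse of the matrix $(v_1,\dots,v_m)$, so that $\lambda=W\phi$. The sets

$$\Sigma_W=\{(y,W\phi(y)):y\in[0,1]^d,\ W\phi(y)\in[-2,2]^m\}$$

have dimension at most $d$ and form a semialgebraic family that depends only on $d$ and $k$. Let $u\mapsto(y^j(u),\lambda^j(u))$, $j\le J$, be the maps given by the algebraic lemma. For each $z$ in the table's domain, select $j(z)$ and $u(z)$ that are mapped to its point $(y,\lambda(y))$. Semialgebraic choice makes this selection measurable, jointly in $W$ and $z$.

By (10), $(Q^*-I)(z)=g_{j(z)}(u(z))$, where

$$g_j(u)=\zeta(y^j(u))+\sum_ie_i\lambda_i^j(u).$$

By (9) and the chain rule, $\nabla g_j$ is bounded by $C_1w$ and is $C_1w$-Lipschitz. The constant $C_1$ does not depend on $W$.

Take a net $(a_i)$ of $[-\frac12,\frac32]^d$ with radius $\sqrt{\eta/(2C_1)}$ and at most $C\eta^{-d/2}$ points. Give the table the penalties

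$$b_{j,i}(z)=\begin{cases}C_1w\,|u(z)-a_i|^2&\text{if }j(z)=j,\\ \infty&\text{otherwise.}\end{cases}$$

They are defined without knowledge of $f$, and their finite values are at most $3dC_1w$. Proposition 3.3, applied to $g_j$ and $-g_j$, shows that they support $\pm(Q^*-I)$ with tolerance $\eta w$.

**Conclusion.** Counting cubes, tables and penalties shows that we have an interpolation scheme with

$$c_\ell=C,\qquad G_\ell=C\,(L/w_\ell)^{d/s}H^{d/2}\ln(2L/w_\ell).$$

For the first claim, apply Theorem 4.1 with $w_\ell/2<\varepsilon\le w_\ell$. For the second, put $B=H^{d/2+3}L^{d/s}$. If $T\le B$, the claim follows from $\mathrm{Reg}(T)\le T$. Otherwise take $w_\ell$ within a factor of two of $(B/T)^{s/(2s+d)}$. Then $K_\ell\le CT\ln^2(2LHT/\delta)$, and Theorem 4.1 gives the bound. □

The factor $H^{d/2}$ came from the second-order accuracy in Proposition 3.3. The next theorem shows that it belongs to the problem, however smooth $Q^*$ is.

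**Theorem 4.3.** *Let $s>0$, $L\ge1$ and $0<\gamma<1$. For every sufficiently small $\varepsilon$ there is a family of finite MDPs satisfying A1 and A2, with a common feature map and common transition probabilities, that has the following property. For every algorithm and every integer $T$ with*

$$40H\le T\le c\,H^{d/2-1}(L/\varepsilon)^{d/s}\varepsilon^{-2},$$

*there is a member of the family on which, with probability at least $1/2$, at least $T/(4H)$ of the first $T$ actions are $\varepsilon$-suboptimal.*

Taking the largest $T$ gives $\Omega(H^{d/2-2}(L/\varepsilon)^{d/s}\varepsilon^{-2})$ such actions. Solving instead for $\varepsilon$ shows that, for large $T$, the regret bound of Theorem 4.2 is optimal up to a factor $CH^3$ and logarithms.

The construction uses the parabola of Proposition 3.1. It exceeds $\gamma$ times its maximum only within distance of order $H^{-1/2}$ from its peak. Elsewhere its values can be produced by the discounted value of the next state, so the rewards need not reveal it. We must find one transition law that does this for every position of the peak.

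*Proof.* **Points and lines.** A grid provides $M\ge(H/3d)^{d/2}$ points $y_0,\dots,y_{M-1}\in[0,1]^d$ with $|y_i-y_j|^2/d\ge3/H$ for $i\ne j$. Let $\kappa=\lceil H\rceil+1$ and $n=1+\lceil\log_2\kappa\rceil$. Choose $\kappa$ distinct vectors in $\{1\}\times\{0,1\}^{n-1}$, called *directions*.

Any three directions are linearly independent over $\mathbb Z_M$. Indeed, the coefficients of a vanishing combination sum to zero, by the first coordinate. Some coordinate separates one vector from the other two, which forces its coefficient to vanish. A coordinate separating the remaining two does the same for them.

Let $E$ be a disjoint union of $N$ copies of $\mathbb Z_M^n$, with $N$ chosen below. A *line* is a coset $u+\mathbb Z_Ma$ within one copy, labelled by its direction $a$. There are $N\kappa M^{n-1}$ lines. The $M$ points of a line have distinct first coordinates. For $u\in E$, let $y_u$ be the grid point indexed by the first coordinate of $u$. For distinct points $u,v$ on a line put

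$$D(u,v)=|y_u-y_v|^2/d\in[3/H,1],\qquad p(u,v)=\frac{1+1/H-D(u,v)}{\gamma^2}.$$

Since $1+1/H-\gamma^2=(2+\gamma)/H\le3/H$, we have $p(u,v)\in[0,1]$. Set $D(u,u)=0$ and $p(u,u)=1$.

**Transitions.** A state is a set of lines. The process starts at the *hub*, which is the set of all lines. The actions are *quit* and the *probes* $(\lambda,u)$, where $u$ is a point on the line $\lambda$. A probe whose line does not belong to the current state is treated as quit in every respect, including its features.

After any action, the next state is the hub with probability $1/H$. With the remaining probability $\gamma$, quit leads to the empty set, and the probe $(\lambda,u)$ leads to a state generated as follows. Draw a direction $a'$ uniformly from the $\kappa-1$ directions other than that of $\lambda$. The new state contains:

- every line parallel to $\lambda$ in the plane $\lambda+\mathbb Z_Ma'$, except $\lambda$ itself;
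- for each $v\in\lambda$, independently with probability $p(u,v)$, the line through $v$ with direction $a'$.

Say that a state *covers* $e\in E$ if one of its lines contains $e$. If $e\in\lambda$, the state just generated covers $e$ with probability $p(u,e)$. If $e\notin\lambda$, it covers $e$ exactly when the chosen plane contains $e$. By the independence of the directions, two such planes meet only in $\lambda$. In this second case the probability is therefore $0$ or $1/(\kappa-1)$, and it does not depend on $u$.

**Rewards and values.** The family has one MDP for each $e\in E$. Its reward is $1/H$ times an independent Bernoulli variable with mean $\frac12+\varepsilon r_e$, where

$$r_e(\text{quit})=-\gamma,\qquad r_e(\lambda,u)=\begin{cases}1&u=e,\\-1-\gamma&u\ne e.\end{cases}$$

For $\varepsilon\le1/8$ these means lie in $[\frac14,\frac34]$. We claim that $V^*$ equals $\frac12+\varepsilon$ at states that cover $e$, and $\frac12$ elsewhere.

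The Bellman backup of this candidate is $\frac12+\varepsilon g$, with

$$g=\frac{r_e+\gamma}H+\gamma^2\pi,$$

where $\pi$ is the probability that $e$ is covered when the jump to the hub does not occur. There are three cases.

- For quit, $g=0$.
- For a probe $(\lambda,u)$ with $e\in\lambda$, $g=1-D(u,e)$. This includes $u=e$, because $(1+\gamma)/H+\gamma^2=1$.
- For a probe with $e\notin\lambda$, $g=-1/H+\gamma^2\pi\in[-1/H,0]$, and this value does not depend on $u$.

The maximum of $g$ over actions is thus $1$ if the state covers $e$, and $0$ otherwise. This proves the claim and shows that $Q^*=\frac12+\varepsilon g$. At the hub, every action is $\varepsilon$-suboptimal unless it probes a line through $e$.

**Smoothness.** Partition $[0,1]^d$ into cubes of side $h$. Assign one cube to quit and one to each line. Let $\psi$ send quit to the centre of its cube, and send $(\lambda,u)$ to the point with local coordinates $(\mathbf 1+y_u)/3$ in the cube of $\lambda$.

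By the three cases above, on each cube $g$ agrees with a polynomial of degree at most two in the local coordinates, with coefficients bounded by $C$. Multiply this polynomial by a fixed smooth cutoff that equals one on $[\frac13,\frac23]^d$ and vanishes near the boundary of the cube. Summing over the cubes gives $Q^*=f\circ\psi$ with $f\in C^s(\frac12+C\varepsilon h^{-s})$. So A2 holds for $1/h=\lfloor(L/2C\varepsilon)^{1/s}\rfloor$.

Take $N$ as large as the number of cubes permits. For small $\varepsilon$ we have $N\ge20$ and

$$|E|=NM^n\ge\frac{Mh^{-d}}{4\kappa}\ge c\,H^{d/2-1}(L/\varepsilon)^{d/s}.$$

**Information.** Let $P_e$ be the law of the first $T$ steps in the MDP $e$. Let $P_0$ be the corresponding law when $r_e$ is replaced by $-1-\gamma$ at every probe. The two MDPs differ only in the rewards of probes with $u=e$. Each such probe contributes at most $(3\varepsilon)^2\cdot\frac{16}3=48\varepsilon^2$ to the relative entropy. Hence $\sum_e\mathrm{KL}(P_0\|P_e)\le48\varepsilon^2T$. If $T\le|E|/(2400\varepsilon^2)$, the inequalities of Pinsker and Jensen show that the total variation distance between $P_0$ and $P_e$, averaged over $e$, is at most $1/10$.

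Let $U$ be the number of visits to the hub, and let $U_e$ be the number of these visits at which a line through $e$ is probed. The variable $U$ stochastically dominates a binomial variable with parameters $T$ and $1/H$. Chebyshev's inequality gives $P_0(U<T/2H)\le4H/T\le1/10$. Also $\sum_eU_e\le MU$, so $U_e>U/2$ for at most a fraction $2M/|E|\le1/10$ of the points $e$.

It follows that the average over $e$ of $P_e(U-U_e\ge T/4H)$ is at least $7/10$. Every visit counted by $U-U_e$ has an $\varepsilon$-suboptimal action in the MDP $e$. □

## 5. Extensions

Theorem 4.1 applies to other schemes and, with small changes, to other protocols.

### 5.1. An Explicit Scheme

State aggregation can replace the algebraic lemma, at the cost of a higher power of $H$. The resulting scheme needs only linear algebra and rounding. It also lets the polynomial degree grow with the level.

We use Warren's (1968) bound, in the form given by Goldberg and Jerrum (1995): $n\ge d$ real polynomials of degree at most $k\ge1$ in $d$ variables realize at most $(8ekn/d)^d$ sign patterns in $\{-,0,+\}^n$.

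**Proposition 5.1.** *Assume A1. In each case below there is a scheme for which the stated bound holds for all $0<\varepsilon\le1$, with probability at least $1-\delta$.*

*(a) Under A2 with any $s>0$, the number of $\varepsilon$-suboptimal actions is $\tilde O(H^{d+3}(LH/\varepsilon)^{d/s}\varepsilon^{-2})$.*

*(b) Suppose that $Q^*=f\circ\psi$, where $f$ is holomorphic and bounded by $L\ge1$ on the polydisc of a known radius $r$ about each point of $[0,1]^d$. Then this number is $\tilde O(H^{d+3}\varepsilon^{-2})$, with constants and powers of logarithms depending on $d$ and $r$.*

*For fixed $H$ and $L$, the regrets are $\tilde O(T^{(s+d)/(2s+d)})$ and $\tilde O(\sqrt T)$, respectively.*

*Proof.* At the level with $w=w_\ell$, choose the cubes and a degree bound $k\ge1$ so that the Taylor coefficients in local coordinates are at most $L$ and $|\zeta|\le\eta w/4$.

In case (a), a fixed $k$ and $C(LH/w)^{d/s}$ cubes suffice. In case (b), use a fixed partition into cubes of side at most $r/(2d)$. Cauchy's estimate bounds each coefficient of degree $j$ by $L(2d)^{-j}$, and there are at most $d^j$ of them. So $|\zeta|\le L2^{-k}$, and $k=\lceil\log_2(4L/\eta w)\rceil$ suffices.

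Exchange basis points as in Theorem 4.2. Divide each table's domain into cells according to the integer vector $(\lfloor4m\lambda_i/\eta\rfloor)_{i\le m}$. Give each cell the penalty that is zero on the cell and infinite elsewhere. By (10), the oscillation of $Q^*-I$ on a cell is at most

$$2\cd\frac{\eta w}4+m\cdot\frac\eta{4m}\cdot2w=\eta w.$$

Thus the penalties support $\pm(Q^*-I)$, and we may take $c_\ell=4m+1$.

The cell of a point is determined by the signs of the polynomials $\lambda_i-j\eta/(4m)$ with $i\le m$ and $|j|\le8m/\eta$. There are at most $17m^2/\eta$ of these, so a table has at most $(370km^2/\eta)^d$ cells. A cube still creates at most $m\log_2(4\sqrt mL/w)$ tables. Since $m\le(k+1)^d$, both claims follow from Theorem 4.1. □

### 5.2. Episodes, Infinite Action Sets and Kernels

The proof of Theorem 4.1 remains valid if $\gamma$ in (2) and (4) is replaced by a known $\gamma_t\in[0,\gamma]$. This is because (6) gives $\gamma_t\rho_{t+1}\le\gamma\rho_{t+1}$.

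Consider episodes of length $H\ge2$ with rewards in $[0,1/H]$ and arbitrary initial states. Put $\gamma=1-1/H$, and multiply the rewards and values of stage $j$ by $\gamma^{H-j}\in[1/e,1]$. Take $\gamma_t=0$ at the last stage and $\gamma_t=\gamma$ otherwise. Then (2) holds. Running one scheme for each stage multiplies $G_\ell$ by $H$. Expected episodic regret is the expected sum of the gaps, so the rates in $T$ above hold with $T$ counting episodes.

Next let $\mathcal A$ be a separable metric space on which each $Q^*(x,\cdot)$ is continuous. Restrict the learner to a countable dense set of actions, and let it maximize $Q_t^+$ to within $2^{-t}$. Add $2^{-(t+1)}$ to $q_{t+1}^+$ in (4). The upper targets remain valid, the middle term of (7) becomes $2+32B_\ell$, and $\Delta_t\le\rho_t+2^{-t}$. The regret bound grows by at most two.

Finally, suppose that $Q^*$ has a known bound on its norm in a reproducing kernel Hilbert space on $[0,1]^d$. For a Matérn kernel with non-integer parameter $s$, this space embeds in $C^s$. For a Gaussian kernel, its members satisfy the hypothesis of Proposition 5.1(b). We obtain regret $\tilde O(T^{(s+d)/(2s+d)})$ and $\tilde O(\sqrt T)$, respectively, without any assumption on the transitions. These are the exponents of the bandit lower bounds of Scarlett et al. (2017).

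## 6. Related Work

Non-expansions were brought into approximate dynamic programming by Gordon (1995) and by Tsitsiklis and Van Roy (1996), and into continuous-state Q-learning by Szepesvári and Smart (2004). The multi-stage process outlined in the last paper initializes new basis points from the current estimate, which is the model for our requests. Shah and Xie (2018), Zhao and Lai (2023), Kara et al. (2023) and Wang (2026) analyze averaging methods with data from a given sampling policy. Xie and Jiang (2021) need only realizability of $Q^*$, but require batch data that dominate every transition distribution. The cells of Section 5.1 resemble their partitions by level sets.

For learners that must explore, Song and Sun (2019), Sinclair et al. (2019) and Cao and Krishnamurthy (2020) obtain the optimal rate in $T$ when $Q^*$ is Lipschitz. For higher smoothness, the closest results are those of Maran et al. (2024a; 2024b). The first obtains the optimal sample exponent with a generative model and smooth dynamics. The second obtains the regret exponent $(s+2d)/(2s+2d)$ when the Bellman operator maps bounded functions to smooth ones. Theorem 4.2 has the smaller exponent $(s+d)/(2s+d)$ and assumes smoothness only of the operator's fixed point. For bandits this exponent was attained by Liu et al. (2021).

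Vakili and Olkhovskaya (2023) state the same exponent for Matérn kernels under kernel assumptions on the transition law. Vakili (2024) poses order-optimal regret for kernel-based reinforcement learning as an open problem. Section 5.2 gives the optimal exponent in $T$ for the two kernel families considered there. We know of no earlier optimal regret bound for $s>1$ that assumes smoothness of $Q^*$ alone.

Several ingredients are borrowed:

- Approximation by maxima of paraboloids comes from max-plus methods (Fleming & McEneaney, 2000; Akian et al., 2008).
- The exchange rule is that of barycentric spanners (Awerbuch & Kleinberg, 2008).
- Combining a stable low-order solver with a high-order approximation is the idea of defect correction (Stetter, 1978). Aggregated corrections in dynamic programming go back at least to Bertsekas and Castañon (1989).
- Optimistic Q-learning was analyzed by Jin et al. (2018), and with aggregated states by Dong et al. (2019).
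- Sorting samples by confidence width is due to Auer (2002). Guarantees for all $\varepsilon$ at once were introduced by Dann et al. (2017).

Weisz et al. (2021) showed that a realizable $Q^*$ can hide its optimal action until that action is tried. Their bound is exponential when the dimension and the horizon grow together. Theorem 4.3 uses the same principle, but needs a different construction to hold in fixed dimension and to multiply the nonparametric rate by $H^{d/2-O(1)}$.

## 7. Conclusions

Smoothness of $Q^*$ alone lets Q-learning attain the bandit rate while it selects its own actions and keeps adding basis points. For $s\ge2$, the additional cost of delayed consequences is $H^{d/2}$, up to a fixed power of $H$. This is the cost of second-order non-expansive approximation, and Theorem 4.3 shows that every algorithm pays it.

Several questions remain. The two bounds on the number of suboptimal actions differ by $H^5$ and logarithms. The lower bound uses many actions and a specially chosen feature map, and we do not know whether $H^{d/2}$ is necessary with a bounded number of actions. The algorithm needs $s$ and $L$ as inputs, its constants can be large, and it has not been tested experimentally.

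## References

Akian, M., Gaubert, S., & Lakhoua, A. (2008). The max-plus finite element method for solving deterministic optimal control problems: Basic properties and convergence analysis. *SIAM J. Control Optim.*, *47*.

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, *3*.

Awerbuch, B., & Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, *74*.

Bertsekas, D., & Castañon, D. (1989). Adaptive aggregation methods for infinite horizon dynamic programming. *IEEE Trans. Automatic Control*, *34*.

Cao, T., & Krishnamurthy, A. (2020). Provably adaptive reinforcement learning in metric spaces. arXiv:2006.10875.

Dann, C., Lattimore, T., & Brunskill, E. (2017). Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NIPS*.

Dong, S., Van Roy, B., & Zhou, Z. (2019). Provably efficient reinforcement learning with aggregated states. Preprint.

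Fleming, W., & McEneaney, W. (2000). A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. *SIAM J. Control Optim.*, *38*.

Goldberg, P., & Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, *18*.

Gordon, G. (1995). Stable function approximation in dynamic programming. *ICML*.

Gromov, M. (1987). Entropy, homology and semialgebraic geometry. *Astérisque*, *145–146*.

Jin, C., Allen-Zhu, Z., Bubeck, S., & Jordan, M. (2018). Is Q-learning provably efficient? *NeurIPS*.

Kara, A., Saldi, N., & Yüksel, S. (2023). Q-learning for MDPs with general spaces: Convergence and near optimality via quantization under weak continuity. *JMLR*, *24*.

Korovkin, P. (1960). *Linear operators and approximation theory*. Hindustan Publishing.

Liu, Y., Wang, Y., & Singh, A. (2021). Smooth bandit optimization: Generalization to Hölder space. *AISTATS*.

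Maran, D., Metelli, A., Papini, M., & Restelli, M. (2024a). Projection by convolution: Optimal sample complexity for reinforcement learning in continuous-space MDPs. *COLT*.

Maran, D., Metelli, A., Papini, M., & Restelli, M. (2024b). Local linearity: The key for no-regret reinforcement learning in continuous MDPs. *NeurIPS*.

Pila, J., & Wilkie, A. (2006). The rational points of a definable set. *Duke Math. J.*, *133*.

Scarlett, J., Bogunovic, I., & Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.

Shah, D., & Xie, Q. (2018). Q-learning with nearest neighbors. arXiv:1802.03900.

Sinclair, S., Banerjee, S., & Yu, C. L. (2019). Adaptive discretization for episodic reinforcement learning in metric spaces. arXiv:1910.08151.

Song, Z., & Sun, W. (2019). Efficient model-free reinforcement learning in metric spaces. Preprint.

Stetter, H. (1978). The defect correction principle and discretization methods. *Numerische Mathematik*, *29*.

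Szepesvári, C., & Smart, W. D. (2004). Interpolation-based Q-learning. *ICML*.

Tsitsiklis, J., & Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*, *22*.

Vakili, S. (2024). Open problem: Order optimal regret bounds for kernel-based reinforcement learning. *COLT*.

Vakili, S., & Olkhovskaya, J. (2023). Kernelized reinforcement learning with order optimal regret bounds. *NeurIPS*.

Wang, S. (2026). Q-learning with stable infinite-dimensional linear function approximation. arXiv:2608.22636.

Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, *133*.

Weisz, G., Amortila, P., & Szepesvári, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.

Xie, T., & Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.

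Yomdin, Y. (1987). $C^k$-resolution of semialgebraic mappings. *Israel J. Math.*, *57*.

Zhao, P., & Lai, L. (2023). Minimax optimal Q learning with nearest neighbors. arXiv:2308.01490.
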